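# A Short Proof of the Ex-Ante Guarantee for GPU Pricing under Finite Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit posted-price sales of $B$ GPUs to i.i.d. customers who each request at most $\overline N$ of them. The main theorem of Yu, Zhang, Zheng and Kandasamy gives two guarantees for the menu that solves the ex-ante relaxation: a $\frac{1-\epsilon}{2}$ approximation when $\overline N\le\epsilon B$, and an additive bound on the lost revenue. Their proof treats the two guarantees separately and uses Myerson regularity to justify the relaxation. We derive both from one stopping-time calculation, and we justify the relaxation by the intermediate value theorem. The shorter proof also gives more. It needs no regularity, and it yields the factor $(1-\rho)(1-\sqrt\rho/2)$ with $\rho=\overline N/B$, which tends to one as jobs become small.

## 1 Introduction

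A vendor with a limited stock of GPUs must set prices before knowing who will arrive, and each sale may leave a later customer without enough capacity. A standard response is to compute prices as if capacity had to hold only on average, and to post them while the stock lasts. Yu, Zhang, Zheng and Kandasamy [11] take this *ex-ante menu* $p^{\mathrm{EA}}$ as their main method. For regular value distributions and $\overline N\le \epsilon B$, their Theorem 4 states that

$$\mathrm{Rev}(p^{\mathrm{EA}})\ge\frac{1-\epsilon}{2}\,\mathrm{OPT}
\qquad\text{and}\qquad
\mathrm{Rev}(p^{\mathrm{EA}})\ge \mathrm{OPT}-p_{\max}\sqrt{\overline NB}-p_{\max}\overline N .$$

Here OPT is the revenue of the best static menu, and $p_{\max}$ is the largest per-GPU price in $p^{\mathrm{EA}}$.

*Limits of the existing analysis.* The proof in [11] consists of three arguments. Virtual values, concave revenue curves and Jensen's inequality show that the relaxation bounds OPT. Markov's inequality, applied at each early arrival and then summed, gives the factor. A variance bound on the overflow gives the additive loss. The last argument values every blocked GPU at $p_{\max}$, which can be arbitrarily larger than the average price, so it cannot replace the second.

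**This work.** We count customers instead of valuing blocked GPUs. With i.i.d. arrivals, the expected payments and the expected demand up to a stopping time are both proportional to the expected number of customers seen. Prices therefore drop out of the analysis, and one estimate gives both guarantees.

### 1.1 Summary of results and methods

**GPU sales (§2).** For continuous value distributions, we show that the ex-ante optimum $\mathrm{EA}^\star$ is at least OPT, and that $p^{\mathrm{EA}}$ earns at least $(1-\rho)(1-\sqrt\rho/2)\,\mathrm{EA}^\star$ (Thm. 1). Each guarantee above follows in a line. At $\rho=0.01$, the factor improves from $0.495$ to $0.94$.

*Methods.* There are two steps. *(i)* Given any menu, we raise its prices until demand equals what the menu actually sells. This bounds OPT. *(ii)* We pad demand so that its mean is exactly $B$, stop when fewer than $\overline N$ GPUs would remain, and apply Wald's identity to both payments and demand. The proof relies on no result from the pricing literature. Appendix A compares it with the original.

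**Related work.** Ex-ante relaxations are a standard tool in posted pricing [1, 10]. For unit demand, Gallego and van Ryzin [6] use a mean–variance inequality to bound the loss of a fixed price by a square-root term like ours, and sharp constants are known [10, 7]. There, all buyers pay the same price, so revenue is automatically proportional to units sold. Dizdar, Gershkov and Moldovanu [5] allow multi-unit requests. They prove that static nonlinear prices are asymptotically optimal, with an explicit bound when size and per-unit value are independent.

The guarantee closest in form to ours is the factor $(1-1/k)(1-1/\sqrt{2\pi k})$ of Balkanski and Hartline [2] for budgeted procurement, where $1/k$ plays the role of $\rho$. Their constant is better than ours. Their proof orders agents by value per unit cost, reduces to equal sizes, and invokes Yan's correlation-gap theorem [10].

Our ingredients are all known. Wald's identity [9] is classical, and stopped sums are used for stochastic knapsack in [4]. Bounding a revenue ratio through availability appears in [3]. From [11] we keep the comparison with a feasible prefix of arrivals and the variance estimate (their Appendix D.4.3). Step (i) adapts the averaging that they use for static rental menus (their Lemma 18). Our contribution is to combine these with padding and Wald's identity so that one calculation proves both guarantees.

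## 2 GPU Sales

**Model.** We use the setting of [11]. Customers $i=1,\dots,m$ arrive in order with i.i.d. types $(V_i,N_i)\in\mathbb R_+\times\{1,\dots,\overline N\}$, where $\rho=\overline N/B\le1$. A customer's value $V_i$ may depend on her size $N_i$. A menu assigns a price $p(n)\in[0,\infty]$ to each size, with the convention $\infty\cdot0=0$. Willingness to buy, actual purchase and cumulative usage are

$$a_i=\mathbf 1\{V_i\ge p(N_i)\},\qquad b_i=a_i\,\mathbf 1\{U_{i-1}+N_i\le B\},\qquad U_i=\sum_{j\le i}b_jN_j .$$

Let $\mathrm{Rev}(p)=\mathbb E\sum_i b_i\,p(N_i)$ and $\mathrm{OPT}=\sup_p\mathrm{Rev}(p)$.

### 2.1 The ex-ante benchmark and its guarantee

Write $w_n=\Pr[N_1=n]$ and $S_n(x)=\Pr[V_1\ge x\mid N_1=n]$, ignoring sizes with $w_n=0$ throughout. If capacity were unlimited, a menu would have expected revenue and usage

$$\mathrm{EA}(p)=m\sum_n w_n\,p(n)\,S_n(p(n))=m\,\mathbb E[a_1p(N_1)],$$

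$$\mathrm{Use}(p)=m\sum_n w_n\,n\,S_n(p(n))=m\,\mathbb E[a_1N_1].$$

The ex-ante relaxation is

$$\mathrm{EA}^\star=\max\{\mathrm{EA}(p):\ \mathrm{Use}(p)\le B\}.\tag{1}$$

If the conditional value distributions are continuous with finite means, as [11] assumes, then both functions are continuous on the compact set of menus, so the maximum is attained.

**Theorem 1** (Guarantee of the ex-ante menu). *Suppose that every $S_n$ is continuous, and let $p^{\mathrm{EA}}$ solve (1). Then $\mathrm{EA}^\star\ge\mathrm{OPT}$ and*

$$\mathrm{Rev}(p^{\mathrm{EA}})\ge(1-\rho)\Big(1-\frac{\sqrt\rho}{2}\Big)\mathrm{EA}^\star.\tag{2}$$

*In particular:*

*(a) If $\overline N\le\epsilon B$ with $\epsilon\in(0,1)$, then $\mathrm{Rev}(p^{\mathrm{EA}})\ge\frac{1-\epsilon}{2}\,\mathrm{OPT}$.*

*(b) If $p_{\max}=\max_n p^{\mathrm{EA}}(n)/n$ is finite, then $\mathrm{Rev}(p^{\mathrm{EA}})\ge\mathrm{OPT}-\frac12p_{\max}\sqrt{\overline NB}-p_{\max}\overline N$.*

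Appendix B contains the complete proof. Parts (a) and (b) give Theorem 4 of [11] under weaker assumptions and with the square-root term halved. Moreover, the relative loss vanishes as $\rho\to0$ without the condition, needed in [11], that OPT be comparable to $p_{\max}B$.

*Proof outline and intuition.* Rationing by price earns at least as much as rationing by stock-outs, which is why $\mathrm{EA}^\star\ge \mathrm{OPT}$. For (2), let $T_i$ be cumulative demand as a fraction of $B$, padded so that $\mathbb E T_m=1$. Let $\tau$ be the arrival at which it first passes $1-\rho$, or $m$ if it never does. None of the first $\tau$ customers is blocked, so the menu collects at least a fraction $\mathbb E\tau/m=\mathbb E T_\tau$ of $\mathrm{EA}^\star$. This fraction is large because $T_\tau$ either exceeds $1-\rho$ or equals $T_m$, which has mean one and variance at most $\rho$.

### 2.2 Comparison with adaptive pricing

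Since (2) is a bound against $\mathrm{EA}^\star$, it also strengthens Corollary 1 of [11]. Let $\mathrm{OPT}_{\mathrm{ad}}$ be the optimal revenue when each menu may depend on the history before the current arrival.

**Corollary 1** (Adaptive benchmark). *Suppose also that each conditional value distribution has finite mean, a positive density $f_n$ on an interval support, and a nondecreasing virtual value $\phi_n(x)=x-S_n(x)/f_n(x)$ [8]. Then Theorem 1 holds with $\mathrm{OPT}_{\mathrm{ad}}$ in place of $\mathrm{OPT}$.*

This is the only statement that uses regularity; see Appendix C.

## 3 Conclusion

The multiplicative and additive guarantees for the ex-ante menu are two consequences of one inequality. That inequality depends only on how long the vendor can serve every request.

*Limitations.* The stopping argument uses identically distributed arrivals and capacity that is never returned, so it does not address the separate rental theorems of [11]. We do not claim that the constant in (2) is sharp. Regularity also remains useful for computation, because it makes (1) a convex program in the purchase probabilities.

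# Appendix

## A Summary of the two proofs

Table 1: What each part of the theorem requires.

| Part | Proof in [11, Appendix D.4] | Proof here |
|---|---|---|
| $\mathrm{OPT}\le\mathrm{EA}^\star$ | Quantile program, concavity from virtual values, Jensen's inequality (also covers adaptive policies) | Raise the prices (Lemma 1) |
| Multiplicative bound | Markov's inequality at each early arrival, then an arithmetic sum with a rounded endpoint | One stopping time and one variance (Lemma 2) |
| Additive bound | A separate analysis of the feasible prefix, its overflow and the variance | No further probabilistic argument |

## B Proof of Theorem 1

**Lemma 1** (Raising prices). *If every $S_n$ is continuous, then $\mathrm{OPT}\le\mathrm{EA}^\star$.*

*Proof.* Fix a menu $p$, and let $q_n=\frac1m\sum_i\Pr[b_i=1\mid N_i=n]$. Since $b_i\le a_i$, we have $S_n(\infty)=0\le q_n\le S_n(p(n))$. By the intermediate value theorem, some $p'(n)\in[p(n),\infty]$ satisfies $S_n(p'(n))=q_n$. With $U_m$ denoting the usage under $p$,

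$$\mathrm{Use}(p')=m\sum_n w_n\,n\,q_n=\mathbb E\,U_m\le B .$$

So $p'$ is feasible in (1), and $\mathrm{Rev}(p)=m\sum_n w_n\,p(n)\,q_n\le\mathrm{EA}(p')\le\mathrm{EA}^\star$. □

**Lemma 2** (Stopping). *If $\mathrm{Use}(p)\le B$, then $\mathrm{Rev}(p)\ge(1-\rho)(1-\sqrt\rho/2)\,\mathrm{EA}(p)$.*

*Proof.* The variables $X_i=a_iN_i/B$ are i.i.d., lie in $[0,\rho]$, and have mean at most $1/m$. Pad each by the constant $c=1/m-\mathbb EX_1\ge0$, and put $T_i=\sum_{j\le i}(X_j+c)$. Then

$$\mathbb E\,T_m=1,\qquad \operatorname{Var}T_m\le m\,\mathbb EX_1^2\le m\rho\,\mathbb EX_1\le\rho .$$

Let $\tau$ be the first $i\le m$ with $T_i>1-\rho$, or $m$ if there is none. The event $\{i\le\tau\}$ depends only on customers before $i$. Hence any nonnegative $W_i=g(V_i,N_i)$ satisfies Wald's identity,

$$\mathbb E\sum_{i\le\tau}W_i=\sum_{i=1}^m\Pr[i\le\tau]\;\mathbb EW_i=\mathbb E\tau\cdot\mathbb EW_1 .$$

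For $i\le\tau$ we have $U_{i-1}\le BT_{i-1}\le B-\overline N$, so $b_i=a_i$. Applying the identity to $a_ip(N_i)$ and then to $X_i+c$ gives

$$\mathrm{Rev}(p)\ge\mathbb E\sum_{i\le\tau}a_i\,p(N_i)=\frac{\mathbb E\tau}{m}\,\mathrm{EA}(p)=\mathbb E\,T_\tau\cdot\mathrm{EA}(p).$$

Either $T_\tau>1-\rho$ or $T_\tau=T_m$, so in both cases $T_\tau\ge(1-\rho)\min\{T_m,1\}$. Finally, the identity $\min\{t,1\}=\frac12(t+1-|t-1|)$ and Cauchy–Schwarz give

$$\mathbb E\min\{T_m,1\}=1-\tfrac12\,\mathbb E|T_m-1|\ge1-\tfrac12\sqrt\rho .\qquad\square$$

*Proof of Theorem 1.* Lemma 1 gives $\mathrm{EA}^\star\ge\mathrm{OPT}$, and Lemma 2 applied to $p^{\mathrm{EA}}$ gives (2).

For (a), note that $1-\rho\ge1-\epsilon$ and $1-\sqrt\rho/2\ge\frac12$.

For (b), note that $\mathrm{EA}^\star\le p_{\max}\mathrm{Use}(p^{\mathrm{EA}})\le p_{\max}B$. Therefore

$$\mathrm{OPT}-\mathrm{Rev}(p^{\mathrm{EA}})\le\Big(\rho+\frac{\sqrt\rho}{2}\Big)\mathrm{EA}^\star\le p_{\max}\overline N+\tfrac12\,p_{\max}\sqrt{\overline NB}.\qquad\square$$

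## C Proof of Corollary 1

It suffices to show that $\mathrm{OPT}_{\mathrm{ad}}\le\mathrm{EA}^\star$. This is the standard argument of [11, Lemma 1], included for completeness. Theorem 1 does not depend on it.

Let $v_n(q)=\sup\{x\ge0:S_n(x)\ge q\}$ and $r_n(q)=q\,v_n(q)$, so that $S_n(v_n(q))=q$. For $x$ in the support,

$$\mathbb E[\phi_n(V_1)\mathbf 1\{V_1\ge x\}\mid N_1=n]=\mathbb E[V_1\mathbf 1\{V_1\ge x\}\mid N_1=n]-\int_x^\infty S_n(y)\,dy=xS_n(x).$$

Given $N_1=n$, the value $V_1$ is distributed as $v_n$ evaluated at a uniform point of $(0,1)$. Thus $r_n(q)=\int_0^q\phi_n(v_n(u))\,du$. The integrand is nonincreasing, so $r_n$ is concave.

Fix an adaptive policy $\pi$. Let $Q_{i,n}$ be the probability that customer $i$ is served, conditional on $N_i=n$, the earlier types and the policy's randomness. Either $Q_{i,n}=0$, or $Q_{i,n}=S_n(x)$ for the posted price $x$, in which case $x\le v_n(Q_{i,n})$. In both cases the conditional expected payment is at most $r_n(Q_{i,n})$.

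Put $q_n=\frac1m\sum_i\mathbb EQ_{i,n}$ and $p'(n)=v_n(q_n)$. Each type is independent of the past, so $\mathrm{Use}(p')=m\sum_nw_nnq_n$ is the expected number of GPUs that $\pi$ sells, which is at most $B$. By Jensen's inequality,

$$\mathrm{Rev}(\pi)\le\sum_{i,n}w_n\,\mathbb E\,r_n(Q_{i,n})\le m\sum_nw_n\,r_n(q_n)=\mathrm{EA}(p')\le\mathrm{EA}^\star.\qquad\square$$
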